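# Guaranteed benefit of personalised treatment assignment with smooth hinge loss

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A linear treatment assignment rule can be constructed by minimising a response-weighted smooth hinge loss. The index $k$ of this loss is usually regarded as a numerical device. We ask what fraction of the attainable benefit the rule is guaranteed to deliver when the main effect of the covariates is unknown, and find that $k$ decides the answer. For elliptically symmetric covariates and a single-index treatment effect of size $\delta$, we determine the guarantee of every convex loss up to constants that do not depend on the loss. It is of order $\delta^{1/3}$ for the logistic loss and $\delta^{1/(k+2)}$ for the smooth hinge loss, and we find the leading constants. For normal covariates, the hinge loss is asymptotically the best convex loss, and the smooth hinge loss matches it if and only if $k\ge\{2-o(1)\}\log(1/\delta)$. The LASSO-penalised rule with $k=\lceil\log n\rceil$ attains this guarantee in high dimensions, even if its population target is not sparse.

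**KEYWORDS** Convex loss; linear rules; main effect; outcome weighted learning; weak treatment effect

## 1. Introduction

A treatment that helps one patient may do nothing for another. The covariates that explain this difference need not be those that best predict the response, and in many trials the main effect of the covariates is much larger than their interaction with treatment. A method for constructing assignment rules should therefore work when the interaction is small and the main effect is unknown.

Outcome weighted learning avoids a model for the main effect by minimising a response-weighted convex loss. Zhao, Zeng, Rush, and Kosorok (2012) used the hinge loss, and Xu et al. (2015) used the logistic loss. Liu, Shao, and Yu (2017) adopted the smooth hinge losses $h_k$ of Rennie (2005). They showed that the hinge risk of the resulting linear rule approaches its minimum as $k\to\infty$, and found in simulations that $h_2$ assigned treatments more accurately than the logistic loss. Their theory does not separate these losses in terms of benefit. In fact, their Proposition 2.3 asserts that all of them recover the optimal rule for elliptically symmetric covariates, whatever the main effect. We shall see that this assertion fails, and that the extent of the failure depends on $k$.

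Two lines of work compare surrogate losses. The first bounds the loss of benefit by an excess surrogate risk (Bartlett, Jordan, & McAuliffe, 2006; Wang, 2026; Zhou & Kosorok, 2017) and studies the effect of smoothing on such bounds (Mahdavi, Zhang, & Jin, 2014; Mohri & Zhong, 2026). For linear rules these bounds contain an approximation term, which need not vanish even when the optimal rule is linear.

The second line, which is closer to ours, studies linear classifiers directly. Ben-David, Loker, Srebro, and Sridharan (2012) proved that the hinge loss is optimal within a factor of two under a margin condition. Awasthi, Balcan, Haghtalab, and Urner (2015) showed that it can be inconsistent for spherically symmetric covariates. Diakonikolas, Kontonis, Tzamos, and Zarifis (2020) and Ji, Ahn, Awasthi, Kale, and Karp (2022) obtained lower and upper bounds that are informative when the best classification error is small. A weak treatment effect gives the opposite situation, with a weighted error close to one half.

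Our aim is to determine how much of the attainable benefit each loss guarantees in this situation, and how large $k$ has to be. Section 2 defines the guarantee. Section 3 evaluates it and extends it to the penalised estimator. Section 4 gives an example in closed form. Proofs are collected in the Appendix.

## 2. Target function, main effect, and relative benefit

Let the treatment $T\in\{-1,1\}$ be independent of the covariate vector $X\in\mathcal R^p$, with $\pi_{\pm1}=P(T=\pm1)>0$. Without a subscript, $\pi$ is the usual constant. The response satisfies $0\le Y\le1$, and large values are preferred. A prime denotes transposition, a dot denotes differentiation, and $z^\pm=\max(\pm z,0)$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from zero and infinity.

A loss $\phi$ produces the rule $\mathrm{sign}(X'\beta)$, where $\beta$ minimises

$$R(\beta)=E\left[\frac{Y\phi(TX'\beta)}{\pi_T}\right].\tag{1}$$

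For a positive integer $k$, the smooth hinge loss is

$$h_k(z)=\begin{cases}\dfrac{k}{k+1}-z+\dfrac{(z^+)^{k+1}}{k+1},&z<1,\\[4pt]0,&z\ge1.\end{cases}$$

We denote the hinge loss $(1-z)^+$ by $h_\infty$. The following conditions are assumed throughout.

(C1) $p\ge2$, and $X$ has an elliptically symmetric density with mean zero and covariance matrix $\Sigma$.

(C2) For an index $Z=X'\beta^\dagger$ with unit variance and some $0<\delta\le1/2$,

$$E(Y\mid T,X)=b(X)+\delta\,\tau(TZ)^+.\tag{2}$$

Here $\tau$ is odd and non-decreasing, with $0<\tau(z)\le1$ for $z>0$. The baseline $b$ is any Borel function with $0\le b(X)\le1-\delta|\tau(Z)|$.

(C3) $\phi$ is convex, bounded below and differentiable at zero, with $\dot\phi(0)=-1$. Also, $E\phi(sZ)<\infty$ for all $s$.

Condition (C2) says that the treatment contrast is $\delta\tau(Z)$, and places no further restriction on the main effect. The optimal rule is $D^*=\mathrm{sign}(Z)$. The value $-1$ in (C3) is a normalisation, under which the logistic loss is $2\log(1+e^{-z})$.

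Model (2) is a special case of model (3) of Liu et al. (2017), and the hypotheses of their Proposition 2.3 hold for the logistic loss and every $h_k$. The proof of that proposition moves the main effect outside a conditional expectation given $Z$. This is valid if $b$ is a function of $Z$, the setting of Li and Duan (1989), but not in general. Section 4 gives a counterexample.

Let $\mathcal B(\beta)$ be the gain in expected response of $\mathrm{sign}(X'\beta)$ over assignment by a fair coin, divided by the corresponding gain of $D^*$. This *relative benefit* equals

$$\mathcal B(\beta)=\frac{E\{\tau(Z)\,\mathrm{sign}(X'\beta)\}}{E|\tau(Z)|}.$$

For $\beta\ne0$, put $\alpha(\beta)=\arcsin\{\mathrm{corr}(X'\beta,Z)\}$. Let $\rho$ be the length of the orthogonal projection of $\Sigma^{-1/2}X$ on a two-dimensional subspace. Its law does not depend on the subspace.

**Proposition 2.1:** *The rule $\mathrm{sign}(X'\beta)$ agrees with $D^*$ with probability $1/2+\alpha(\beta)/\pi$, and $\mathcal B(\beta)$ is an increasing function of $\alpha=\alpha(\beta)$ alone. With $c_\tau=2E\tau(\rho)/\{\pi E|\tau(Z)|\}$,*

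$$2\alpha/\pi\le\mathcal B(\beta)\le c_\tau\alpha\quad\text{for }\alpha\ge0,\qquad\mathcal B(\beta)\sim c_\tau\alpha\quad\text{as }\alpha\to0.$$

**Proposition 2.2:** *If $P\{b(X)>0\}>0$, then $R$ has a minimiser. For any $b$, every minimiser is non-zero and satisfies $\alpha(\beta)>0$.*

Thus the rule always beats the coin, and the question is by how much. For fixed $\tau$, $\beta^\dagger$ and law of $X$, define the *guarantee*

$$\alpha_\phi(\delta)=\inf\{\alpha(\beta):\beta\text{ minimises (1) for some baseline }b\}.\tag{3}$$

We write $\alpha_k$ when $\phi=h_k$. By Proposition 2.1, the worst-case relative benefit has the same order as $\alpha_\phi(\delta)$, and is asymptotic to $c_\tau\alpha_\phi(\delta)$ when the latter tends to zero.

One might hope to avoid the problem by subtracting the main effect. With equal allocation, augmented outcome weighted learning (Zhou & Kosorok, 2017) replaces $(Y,T)$ in the numerator of (1) by $(|Y-m(X)|,\,T\,\mathrm{sign}\{Y-m(X)\})$, where $m(X)=E(Y\mid X)$. Let $\alpha^{\rm aug}_\phi(\delta)$ be its guarantee over all response distributions satisfying (C2), with $m$ known exactly.

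**Proposition 2.3:** *If $\pi_1=1/2$ and $\delta\le1/4$, then $\alpha_\phi(\delta)\le\alpha^{\rm aug}_\phi(\delta)\le\alpha_\phi(2\delta)$.*

The reason is that the spread of the residual takes over the role of the baseline. The orders of magnitude found below therefore apply to the augmented method as well.

## 3. Smooth hinge loss and the guaranteed benefit

The baseline enters (1) only through $\phi(z)+\phi(-z)$. The importance of this sum is familiar from classification with noisy labels (van Rooyen, Menon, & Williamson, 2015). Define

$$G(z)=\dot\phi(z)-\dot\phi(-z),\qquad\Lambda(s)=E\{\rho\,G(s\rho)\},\qquad z,s>0.$$

The choice of one-sided derivative at a kink is immaterial. For the logistic loss, $G(z)=2\tanh(z/2)$. For the smooth hinge loss, $G(z)=\min(z,1)^k$, read as $I\{z\ge1\}$ when $k=\infty$. A large $k$ thus reduces the influence of the baseline responses of patients near the decision boundary.

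Our first theorem reduces the guarantee of any loss to a calculation with $\Lambda$.

**Theorem 3.1 (General loss):** *Let*

$$\varepsilon_\phi(\delta)=\inf\{a>0:\ \Lambda(r)\le a\ \text{ and }\ a\Lambda(ar)\ge\delta\ \text{ for some }r>0\}.\tag{4}$$

*There are positive constants $c$ and $C$, depending only on $\tau$ and the law of $\rho$, such that for all $\phi$ and $\delta$,*

$$c\,\varepsilon_\phi(\delta)\le\alpha_\phi(\delta)\le C\,\varepsilon_\phi(\delta).$$

**Corollary 3.1:** *(a) If $X$ is bounded and $\phi$ is affine near zero, then $\inf_\delta\alpha_\phi(\delta)>0$. In every other case, $\alpha_\phi(\delta)\to0$ as $\delta\to0$.*

*(b) If $X$ is multivariate $t$ with $\nu>2$ degrees of freedom, and $k\le\infty$ is fixed with $k\ne\nu-1$, then $\alpha_k(\delta)\asymp\delta^{1/\min(k+2,\,\nu+1)}$ as $\delta\to0$.*

For bounded covariates, then, the hinge loss keeps a fixed share of the benefit, and no $h_k$ with finite $k$ does. For heavy-tailed covariates, increasing $k$ beyond $\nu-1$ does not improve the exponent.

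We next find the leading constant for fixed $k$. Let $\tilde Z$ be a linear function of $X$ that has unit variance and is uncorrelated with $Z$.

**Theorem 3.2 (Fixed index):** *Suppose that, for some finite $k\ge1$, the function $G(z)/z^k$ is bounded and has a positive limit as $z\downarrow0$, and that $E\rho^{k+1}<\infty$. Then, as $\delta\to0$,*

$$\alpha_\phi(\delta)\sim(C_k\delta)^{1/(k+2)},\qquad C_k=\pi(k+1)(k+2)\frac{E\{\tau(Z)^+|\tilde Z|^{k+1}\}}{E\rho^{k+1}}.$$

This covers $h_k$, and it covers the logistic loss with $k=1$. For normal covariates, let $\bar\delta=\delta E|\tau(Z)|$ be the mean absolute treatment effect. Then

$$\alpha_{\rm logistic}\sim\alpha_1\sim(3\pi\bar\delta/2)^{1/3},\qquad\alpha_2\sim(8\bar\delta)^{1/4}.$$

In this sense $h_2$ is strictly better than the logistic loss, whereas $h_1$ is not.

Now let $k$ grow. Put

$$L=\log(1/\delta),\qquad\alpha^\circ(\delta)=\left(\frac{\log L}{2L}\right)^{1/2}.$$

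**Theorem 3.3 (Optimal loss and diverging index):** *Suppose that $X$ is normal and $\delta\to0$.*

*(a) Every fixed loss $\phi$ satisfies $\limsup\alpha_\phi(\delta)/\alpha^\circ(\delta)\le1$.*

*(b) If $k\to\infty$ at any rate, or $k=\infty$, then $\alpha_k(\delta)\sim e^{-\ell}$, where $\ell$ is the unique root in $(0,L/2)$ of*

$$\ell=\int_\ell^{L-\ell}\frac{dy}{\min(k,2y)}.\tag{5}$$

*(c) If $k/(2L)\to x\in[0,\infty]$, then*

$$\frac{\alpha_k(\delta)}{\alpha^\circ(\delta)}\to\begin{cases}0,&x=0,\\ x^{-1/2}\exp\{(1-1/x)/2\},&0<x<1,\\ 1,&x\ge1.\end{cases}$$

The hinge loss is therefore asymptotically optimal among all fixed losses satisfying (C3), including in the leading constant. The middle expression in (c) is less than one, so the smooth hinge loss matches the hinge loss exactly when $\liminf k/\log(1/\delta)\ge2$.

In practice the rule is computed from independent copies $(Y_i,T_i,X_i)$, $i=1,\dots,n$. The estimator of Liu et al. (2017) is

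$$\hat\beta_k\in\operatorname*{argmin}_\beta\left\{\frac1n\sum_{i=1}^n\frac{Y_ih_k(T_iX_i'\beta)}{\hat\pi_{T_i}}+\lambda_n\|\beta\|_1\right\},\tag{6}$$

where $\hat\pi_{\pm1}$ are the sample proportions. Their analysis assumes that the minimiser of (1) is sparse. An unrestricted main effect can destroy this property even when $\beta^\dagger$ is sparse, so the next result does not use it.

**Theorem 3.4 (Penalised rule):** *Suppose that $X$ is normal and that its components have variances at most one. Let $\tau$ and $\pi_1$ be fixed, and allow $p$, $\Sigma$, $\beta^\dagger$, $b$, $\delta$ and $k<\infty$ to depend on $n$. Assume that $\delta\to0$ and*

$$k\{\log(np)/n\}^{1/2}=o(\lambda_n),\qquad\lambda_n\|\beta^\dagger\|_1=o(\delta).\tag{7}$$

*Then, for every $\epsilon>0$, with probability tending to one, every solution of (6) is non-zero and satisfies $\alpha(\hat\beta_k)\ge(1-\epsilon)\alpha_k(\delta)$.*

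No eigenvalue bound, minimal signal condition or irrepresentable condition is needed. Moreover, (7) forces $n^{1/2}\delta\to\infty$, so $k$ can be chosen without knowing $\delta$.

**Corollary 3.2:** *Under the conditions of Theorem 3.4 with $k=\lceil\log n\rceil$, for every $\epsilon>0$,*

$$P\{\mathcal B(\hat\beta_k)\ge(1-\epsilon)\,c_\tau\,\alpha^\circ(\delta)\}\to1.$$

The upper bounds in this section describe the target function (1), and are not limits on all methods. Under (C1) and (C2), for instance, least squares regression of $TY/\pi_T$ on $X$ recovers the direction of $\beta^\dagger$; compare Tian, Alizadeh, Gentles, and Tibshirani (2014).

## 4. Example

The unfavourable baselines used to prove Theorems 3.1–3.3 vanish outside a narrow wedge. The dependence on $k$ is also present when the baseline varies only by a fixed factor.

**Proposition 4.1:** *Assume the conditions of Theorem 3.2, and restrict the baselines in (3) to take values in $[b_0,\kappa b_0]\subset(0,1)$, where $\kappa>1$. As $\delta\to0$, the guarantee converges to the unique root $\alpha_*\in(0,\pi/2)$ of*

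$$(\kappa-1)\int_0^\alpha\sin^k\omega\,\sin(\alpha-\omega)\,d\omega=\cos\alpha\int_0^\pi\sin^{k+1}\omega\,d\omega.\tag{8}$$

*There is a two-valued baseline, not depending on $\delta$, for which all minimisers satisfy $\alpha(\beta)\to\alpha_*$.*

The limit does not depend on $p$, on $\tau$, or on the particular elliptical distribution. For $k=1$, which includes the logistic loss, (8) becomes $\tan\alpha_*-\alpha_*=\pi/(\kappa-1)$. For $k=2$, it gives

$$\alpha_*=2\arctan(\kappa^{-1/4}).$$

Suppose that the response is binary, the treatment effect is weak, and baseline response rates lie between 10% and 90%, so that $\kappa=9$. With unlimited data, the worst-case proportion of patients given the wrong treatment tends to 20.7% for the logistic loss and for $h_1$, and to exactly one sixth for $h_2$. This limit tends to zero as $k\to\infty$: for fixed $\alpha<\pi/2$, the left side of (8) decays exponentially in $k$ and the right side only polynomially.

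## Appendix

### Notation and two lemmas

Calculations in a plane, and perturbations of thin regions of that plane, are also used by Awasthi et al. (2015), Diakonikolas et al. (2020) and Ji et al. (2022). To obtain matching bounds, we follow the length and the direction of the minimiser together.

Apart from the $L_1$ penalty, the problem is invariant under invertible linear maps of $X$. We therefore take $\Sigma$ to be the identity, except in the proof of Theorem 3.4.

Write $\beta\ne0$ as $ru$, with $r>0$ and $u$ a unit vector. Choose a unit vector $v\perp u$ such that $\beta^\dagger=u\sin\alpha+v\cos\alpha$, where $\alpha=\alpha(\beta)$. Put $D=\mathrm{sign}(X'u)$, $S=|X'u|$ and $V=DX'v$. By spherical symmetry,

$$S=\rho\sin\omega,\qquad V=\rho\cos\omega,\qquad DZ=\rho\cos(\omega-\alpha),\tag{A1}$$

where $\omega$ is uniform on $(0,\pi)$ and independent of $\rho$.

The function $\Lambda$ is finite. This follows from (C3), because $zG(z)\le\phi(2z)+\phi(-2z)-2\phi(0)$ and $P(S\ge\rho/2\mid\rho)=2/3$. It is non-decreasing, and it is continuous because $\rho$ has a density. Since $G(0+)=0$ and $G(\infty)\ge1$, we have $\Lambda(0+)=0$ and $\Lambda(\infty)\ge E\rho$.

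For $z>0$, let $G_+(z)=1+\dot\phi(z)$ and $G_-(z)=-1-\dot\phi(-z)$. These are non-negative and non-decreasing, and their sum is $G$. Define

$$F=\tau(DZ)^+G_+(rS)+\tau(DZ)^-G_-(rS),\qquad w=b(X)G(rS)+\delta F.$$

By (C2), both $F$ and $w$ lie in $[0,G(rS)]$. Let $\gamma=E\{Z\tau(Z)\}>0$, so that $E\{\tau(Z)X\}=\gamma\beta^\dagger$. The integrand of the finite convex function $R$ is almost surely differentiable at each $\beta$. Differentiating under the expectation gives $\nabla R(0)=-\delta\gamma\beta^\dagger$ and

$$\nabla R(\beta)=E(wDX)-\delta\gamma\beta^\dagger.$$

Hence every minimiser is non-zero and satisfies

$$E(wS)=\delta\gamma\sin\alpha,\qquad E(wV)=\delta\gamma\cos\alpha.\tag{A2}$$

Put $f_1(r,\alpha)=E(FS)$ and $f_2(r,\alpha)=E(FV)$. They do not depend on $b$, are continuous in $\alpha$ by dominated convergence, and satisfy $0\le f_1\le\Lambda(r)$ and $|f_2|\le\Lambda(r)$.

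For $\zeta>0$ and $0<\omega<\pi/2$, we have $\zeta\cos\omega-\sin\omega\le(\zeta-\sin\omega)\cos\omega$. Substituting $x=\sin\omega$ gives

$$E\{G(rS)(\zeta V-S)^+\}\le J(r,\zeta):=\frac1\pi\int_0^\zeta(\zeta-x)\Lambda(rx)\,dx\le\zeta^2\Lambda(r\zeta).\tag{A3}$$

For $0\le\eta\le1/4$, call $\beta$ *$\eta$-stationary* if

$$\beta'\nabla R(\beta)\le0\quad\text{and}\quad\beta^{\dagger\prime}\nabla R(\beta)\ge-\eta\delta\gamma.$$

Such a point is non-zero, and every minimiser is $0$-stationary. The definition is invariant under linear maps of $X$.

**Lemma A.1:** *Every $\eta$-stationary point has $\alpha>0$. For each $t>1$, there are $\chi_t\in(0,1/4]$ and $c_t>0$, depending only on $t$, $\tau$ and the law of $\rho$, such that every $\eta$-stationary point with $\alpha\le\chi_t$ satisfies*

$$c_t\Lambda(r/t)\le\alpha\tag{A4}$$

*and, for all $\zeta>0$,*

$$\delta\gamma\{(1-\eta-\alpha^2)\zeta-\alpha\}\le E\{w(\zeta V-S)\}\le J(r,\zeta).\tag{A5}$$

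*Proof.* The defining inequalities are

$$E(wS)\le\delta\gamma\sin\alpha,\qquad\sin\alpha\,E(wS)+\cos\alpha\,E(wV)\ge(1-\eta)\delta\gamma.$$

By the second, $w$ is not almost surely zero, so the first gives $\alpha>0$. For $\alpha\le1/4$, they imply $E(wS)\le\delta\gamma\alpha$ and $E(wV)\ge(1-\eta-\alpha^2)\delta\gamma$. Together with (A3), this proves (A5).

Choose $\chi=\chi_t\in(0,1/4]$ with $\cos3\chi\ge1/t$. If $\alpha\le\chi$, then $DZ\ge\rho\sin\chi$ for $\omega\in[\pi/2-3\chi,\pi/2-2\chi]$, and $DZ\le-\rho\sin\chi$ for $\omega\in[\pi/2+2\chi,\pi/2+3\chi]$. On both intervals $S\ge\rho/t$. Therefore

$$\gamma\alpha\ge f_1\ge\frac{\chi}{\pi t}E\{\tau(\rho\sin\chi)\,\rho\,G(r\rho/t)\}\ge\frac{\chi}{\pi t}E\{\tau(\rho\sin\chi)\}\,\Lambda(r/t).$$

The last step holds because non-decreasing functions of $\rho$ have non-negative covariance. This proves (A4). ∎

**Lemma A.2:** *Let $r>0$ and $0<\zeta\le1/4$, and suppose that*

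$$\Lambda(r)\le\frac\gamma4,\qquad N:=\frac1\pi\int_0^\zeta\Lambda(rx)\,dx\ge\frac{\delta\{\gamma+\Lambda(r)\}}{1-\delta}.$$

*Put $\sigma=(\pi N)^{-1}\int_0^\zeta x(1-x^2)^{-1/2}\Lambda(rx)\,dx$. Then, for some baseline, $R$ has a minimiser of length $r$ with $0<\alpha<\pi/4$ and*

$$\gamma\sin\alpha\le f_1(r,\alpha)+\sigma\{\gamma+\Lambda(r)\}.\tag{A6}$$

*Proof.* We have $0<\sigma\le\zeta(1-\zeta^2)^{-1/2}<0.26$. The continuous function

$$\alpha\mapsto\gamma\sin\alpha-f_1(r,\alpha)-\sigma\{\gamma\cos\alpha-f_2(r,\alpha)\}$$

is negative at $0$. At $\pi/4$ it is at least $\gamma(0.70-0.25-0.26)>0$. Let $\alpha$ be a root between these points. It satisfies (A6).

Choose $u$ and $v$ corresponding to this $\alpha$, and put

$$b=\theta I\{\omega\le\arcsin\zeta\},\qquad\theta=\delta(\gamma\cos\alpha-f_2)/N.$$

The hypotheses give $0<\theta\le1-\delta$, so $b$ is an admissible baseline. At $\beta=ru$,

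$$E(wV)=\theta N+\delta f_2=\delta\gamma\cos\alpha,\qquad E(wS)=\theta\sigma N+\delta f_1=\delta\gamma\sin\alpha.$$

The components of $\nabla R(ru)$ orthogonal to $u$ and $v$ vanish by reflection symmetry. Thus $\nabla R(ru)=0$, and $ru$ is a minimiser. ∎

We shall also use the following consequence, in which $\phi$ may vary with $\delta\to0$:

$$a\to0,\quad\Lambda(r)=o(a),\quad a\Lambda(ar)/\delta\to\infty\quad\Longrightarrow\quad\alpha_\phi(\delta)\le\{1+o(1)\}a.\tag{A7}$$

Indeed, fix $t>1$ and take $\zeta=ta$. Then $N\ge(t-1)a\Lambda(ar)/\pi$, so Lemma A.2 eventually applies and gives $\alpha\le\{t+o(1)\}a$. Now let $t\downarrow1$.

### Proof of Proposition 2.1

By (A1) and the oddness of $\tau$,

$$E\{\tau(Z)D\}=\frac1\pi\int_{-\alpha}^{\pi-\alpha}E\tau(\rho\cos\omega)\,d\omega=\frac2\pi\int_0^\alpha E\tau(\rho\cos\omega)\,d\omega.$$

The last integrand is even in $\omega$, is positive and non-increasing on $[0,\pi/2)$, and tends to $E\tau(\rho)$ at zero. Hence $\mathcal B$ is increasing in $\alpha$ and concave on $[0,\pi/2]$, with slope $c_\tau$ at zero and value one at $\pi/2$. The stated bounds follow. Taking $\tau=\mathrm{sign}$ in the display gives the probability of agreement. ∎

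### Proof of Proposition 2.2

Since $\phi$ is bounded below and $\phi(-|z|)\ge\phi(0)+|z|$, we have $R(\beta)\ge E\{b(X)|X'\beta|\}-C$ for a constant $C$. When $P\{b(X)>0\}>0$, the expectation is a norm in $\beta$, so a minimiser exists. The remaining claims follow from $\nabla R(0)\ne0$ and Lemma A.1. ∎

### Proof of Proposition 2.3

As in Zhou and Kosorok (2017), the augmented target equals $E\{\tilde\mu_1\phi(X'\beta)+\tilde\mu_{-1}\phi(-X'\beta)\}$, where

$$\tilde\mu_d=E\{(Y-m)^+\mid T=d,X\}+E\{(Y-m)^-\mid T=-d,X\}.$$

We have $0\le\tilde\mu_d\le(1-m)+m=1$ and $\tilde\mu_1-\tilde\mu_{-1}=\delta\tau(Z)$. The target is therefore (1) with baseline $\min_d\tilde\mu_d$, which proves the first inequality.

For the second, let $\mu_{\pm1}(X)$ be the conditional means in any model (2) with effect size $2\delta$. Given $T=d$ and $X$, let $Y$ equal $1$ with probability $\mu_d/2$, equal $0$ with probability $\mu_{-d}/2$, and equal $1/2$ otherwise. This response has contrast $\delta\tau(Z)$, with $m=1/2$ and $\tilde\mu_d=\mu_d/2$. Its augmented target is half the target of the original model, and so has the same minimisers. ∎

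### Proof of Theorem 3.1

Call $(a,r)$ feasible if it satisfies the two inequalities in (4). If $\Lambda(r)=E\rho/2$ and $a=\max(1,E\rho,1/E\rho)$, then $(a,r)$ is feasible. Hence $\varepsilon_\phi(\delta)$ is bounded by a constant, and for the lower bound it suffices to consider minimisers with $\alpha\le\chi_2$.

For such a minimiser, (A4) gives $\Lambda(r/2)\le\alpha/c_2$. With $\eta=0$ and $\zeta=2\alpha$, (A5) and (A3) give $\alpha\Lambda(2r\alpha)\ge\gamma\delta/8$. Thus $(K\alpha,r/2)$ is feasible for $K=\max(4,1/c_2,8/\gamma)$, and $\varepsilon_\phi(\delta)\le K\alpha$.

For the upper bound, let $(a,r)$ be feasible and put $\zeta=(1+3\pi\gamma)a$. If $a>\gamma/4$ or $\zeta>1/4$, then $\alpha_\phi(\delta)\le\pi/2\le Ca$. Otherwise $\Lambda(r)\le\gamma/4$ and

$$N\ge(\zeta-a)\Lambda(ar)/\pi\ge3\gamma\delta,$$

so Lemma A.2 applies. Since $f_1\le a$ and $\sigma\le2\zeta$, (A6) again gives $\alpha_\phi(\delta)\le Ca$. Take the infimum over feasible pairs. ∎

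### Proof of Corollary 3.1

(a) The function $\Lambda$ vanishes at some $s_0>0$ if and only if $\rho$ is bounded and $G$ vanishes near zero. Equivalently, $X$ is bounded and $\phi$ is affine near zero.

In that case, choose $s_1$ with $\Lambda(s_1)>0$. If $a<\min\{\Lambda(s_1),s_0/s_1\}$ and $\Lambda(r)\le a$, then $r<s_1$ and $\Lambda(ar)=0$. So $\varepsilon_\phi(\delta)$ is bounded away from zero.

Otherwise $\Lambda$ is positive everywhere. For any $a>0$, choose $r$ with $\Lambda(r)\le a$. The pair $(a,r)$ is feasible for all small $\delta$, so $\varepsilon_\phi(\delta)\to0$.

(b) The density of $\rho$ is of order $z^{-\nu-1}$ as $z\to\infty$. Hence $\Lambda(s)\asymp s^j$ for $s\le1$, where $j=\min(k,\nu-1)$. For small $a$, the largest $r$ with $\Lambda(r)\le a$ is of order $a^{1/j}$, and at this value $a\Lambda(ar)\asymp a^{j+2}$. Thus $\varepsilon_\phi(\delta)\asymp\delta^{1/(j+2)}$. ∎

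### Proof of Theorem 3.2

Let $g_0=\lim_{z\downarrow0}G(z)/z^k$, $A_1=g_0E\{\tau(V)^+S^{k+1}\}$ and $A_2=g_0E\rho^{k+1}$. Put

$$a=(C_k\delta)^{1/(k+2)}=\{\pi(k+1)(k+2)\delta A_1/A_2\}^{1/(k+2)}.$$

By the symmetry $V\mapsto-V$, we have $f_1(r,0)=E\{\tau(V)^+G(rS)S\}$. Also,

$$|f_1(r,\alpha)-f_1(r,0)|\le E\{|\tau(DZ)-\tau(V)|\,G(rS)S\}.$$

Dominated convergence now shows that, as $r,\alpha,\zeta\to0$,

$$\Lambda(r)\sim A_2r^k,\qquad f_1(r,\alpha)\sim A_1r^k,\qquad J(r,\zeta)\sim\frac{A_2r^k\zeta^{k+2}}{\pi(k+1)(k+2)}.\tag{A8}$$

*Lower bound.* We prove $\liminf\alpha/a\ge1$ for any sequence of baselines and $\eta$-stationary points with $\delta,\eta\to0$. We may assume that $\alpha\to0$. Since $\Lambda$ is positive, (A4) gives $r\to0$.

Take $\zeta=\alpha/(1-\eta-\alpha^2)\sim\alpha$. By (A5), (A3) and $b\le1$,

$$0\le E\{w(\zeta V-S)\}\le J(r,\zeta)+\delta(\zeta f_2-f_1).$$

Here $\zeta f_2=o(r^k)$. Dividing by $r^k$ and using (A8) gives $\zeta\ge\{1-o(1)\}a$.

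*Upper bound.* Fix $t>1$, let $\zeta=ta$, and define $r$ by $A_1r^k=\gamma a/(k+2)$. In Lemma A.2,

$$N\sim\frac{A_2r^k\zeta^{k+1}}{\pi(k+1)}=t^{k+1}\gamma\delta,\qquad\sigma\sim\frac{k+1}{k+2}\,ta.$$

The lemma applies for small $\delta$, and (A6) first shows that $\alpha\to0$. Combining (A6) with (A8) then yields

$$\alpha\le\{1+o(1)\}\frac{1+(k+1)t}{k+2}\,a.$$

Let $t\downarrow1$. ∎

### Proof of Theorem 3.3

For normal covariates, $P(\rho>z)=e^{-z^2/2}$ and $\Lambda(s)=\int_0^\infty G(sz)z^2e^{-z^2/2}\,dz$.

(a) Fix $t>1$, and define

$$M(s)=EG(s\rho)=\int_0^\infty e^{-z^2/(2s^2)}\,dG(z).$$

As $E\rho>1$, the covariance inequality used in Lemma A.1 gives $M(s)\le\Lambda(s)$. Comparing $z^2e^{-z^2/2}$ with the density of $t\rho$ gives $\Lambda(s)\le K_tM(ts)$ for a constant $K_t$.

The function $M$ is positive and continuous, with $M(0+)=0$. For large $L$, choose $r_0$ with $M(r_0)=L^{-1/2}$; then $r_0\to0$. For $s<r_0<1$, Jensen's inequality under the probability measure proportional to $e^{-z^2/2}dG(z)$ gives

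$$\frac{M(s)}{M(1)}\ge\left\{\frac{M(r_0)}{M(1)}\right\}^{(s^{-2}-1)/(r_0^{-2}-1)}.$$

Take $r=r_0/t$, $a=t^2\alpha^\circ$ and $s=ar$. The exponent is asymptotic to $2L/(t^2\log L)$, so

$$\Lambda(ar)\ge\exp[-\{1+o(1)\}L/t^2].$$

Hence $a\Lambda(ar)/\delta\to\infty$. Also, $\Lambda(r)\le K_tL^{-1/2}=o(a)$. Apply (A7) and let $t\downarrow1$.

(b) The right side of (5) decreases from infinity to zero as $\ell$ runs over $(0,L/2)$. The root is therefore unique, and it is non-increasing in $k$. For $k=\infty$ it satisfies $e^{2\ell}=(L-\ell)/\ell$, so $\ell\sim\frac12\log L$. Consequently $\ell\to\infty$ and $L-\ell\to\infty$ for every sequence of indices.

Define

$$q(y)=\begin{cases}(2y)^{-1/2},&2y\le k,\\(e/k)^{1/2}e^{-y/k},&2y>k.\end{cases}$$

The derivative of $\log q$ is $-1/\min(k,2y)$, so (5) states that $q(L-\ell)=e^{-\ell}q(\ell)$. We claim that, for fixed $t>1$ and as $k,y\to\infty$,

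$$e^y\Lambda\{q(y)/t\}\to0,\qquad e^y\Lambda\{tq(y)\}\to\infty.\tag{A9}$$

For $s\le1$, write $\Lambda(s)=\int_0^\infty z^2e^{-\psi(z)}\,dz$, where $\psi(z)=z^2/2-\log G(sz)$. The function $-\log G(sz)$ is convex and non-increasing, with the value $+\infty$ allowed. The minimum of $\psi$, denoted by $Q(s)$, is attained at $z_0=m(s)^{1/2}\ge1$, where $m(s)=\min(k,s^{-2})$. Direct calculation gives $Q\{q(y)\}=y$ and $-s\dot Q(s)=m(s)$.

Strong convexity gives $\psi(z)\ge Q(s)+(z-z_0)^2/2$ for all $z>0$. Monotonicity of $G$ gives $\psi(z)\le Q(s)+3/2$ on $[z_0,z_0+1/z_0]$. Therefore

$$e^{-3/2}\le e^{Q(s)}\Lambda(s)\le6m(s).$$

Let $m_0=m\{q(y)\}=\min(k,2y)\to\infty$, and note that $q(y)\le m_0^{-1/2}$. Integrating $\dot Q$ gives

$$Q\{q(y)/t\}\ge y+m_0\log t,\qquad Q\{tq(y)\}\le y-m_0t^{-2}\log t.$$

Since $m\{q(y)/t\}\le t^2m_0$, (A9) follows.

For the upper bound, take $r=q(\ell)/t$ and $a=t^2e^{-\ell}$, so that $ar=tq(L-\ell)$. By (A9), $\Lambda(r)=o(a)$ and $a\Lambda(ar)/\delta\to\infty$. Apply (A7) and let $t\downarrow1$.

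For the lower bound, consider any sequence of baselines and $\eta$-stationary points with $\eta\to0$. Suppose that $\alpha\le t^{-4}e^{-\ell}$ along a subsequence, for some $t>1$. By (A4), $\Lambda(r/t)=O(e^{-\ell})$, so (A9) gives $r\le t^2q(\ell)$ eventually.

Take $\zeta=t^{-3}e^{-\ell}$. Then $r\zeta\le q(L-\ell)/t$, and (A5), (A3) and (A9) imply

$$\delta\gamma e^{-\ell}\{t^{-3}-t^{-4}-o(1)\}\le\zeta^2\Lambda(r\zeta)=o(e^{-2\ell}e^{-(L-\ell)})=o(\delta e^{-\ell}).$$

This is a contradiction. Hence $\liminf\alpha e^{\ell}\ge1$.

(c) Rewrite (5) as

$$\ell=\frac12\log\frac{L-\ell}{\ell}+\int_\ell^{L-\ell}\left(\frac1k-\frac1{2y}\right)^+dy.$$

If $x>0$, the integral is at most $L/k=O(1)$. Thus $\ell\sim\frac12\log L$ and $\{\ell/(L-\ell)\}^{1/2}\sim\alpha^\circ$. After rescaling $y$ by $L$, the integral converges to

$$\int_0^1\left(\frac1{2x}-\frac1{2y}\right)^+dy.$$

This equals $(1/x-1+\log x)/2$ for $x<1$ and zero for $x\ge1$. Part (b) gives the stated limits.

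If $x=0$, pass to subsequences on which $k$ is constant or tends to infinity. Theorem 3.2 settles the first case. In the second, monotonicity of $\ell$ in $k$ bounds the upper limit by the value just found for every $x>0$, and that value tends to zero with $x$. ∎

### Proof of Theorem 3.4

We show that $\hat\beta_k$ is $\eta_n$-stationary for the population target, with $\eta_n\to0$. The variance assumptions give $\|\beta^\dagger\|_1\ge1$. Hence (7) implies $\lambda_n=o(\delta)$ and $\log p=o(n)$.

Let $P_n$ be the empirical measure, $W=Y/\pi_T$, and

$$\Omega_n=\max_{\xi\in\{W,\,WTZ\}}\ \sup_{\|v\|_1\le1,\ s\ge0}\left|(P_n-P)\{\xi(TX'v-s)^+\}\right|.$$

Symmetrise with independent random signs $e_i$. In the symmetrised sum, $s$ may be restricted to $[0,M_n]$, where $M_n=\max_i\|X_i\|_\infty$, because all terms vanish for larger $s$.

The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) states that $E\sup_y|\sum_ie_i\varphi_i(y_i)|\le2E\sup_y|\sum_ie_iy_i|$ when $y$ ranges over a bounded set and the $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$. Apply it with $\varphi_i(y)=\mathrm{sign}(\xi_i)y^+$ and $y_i=|\xi_i|(T_iX_i'v-s)$. For each $\xi$, the expected supremum in $\Omega_n$ is then at most

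$$4E\Big\|\frac1n\sum_ie_i|\xi_i|T_iX_i\Big\|_\infty+4E\Big(M_n\Big|\frac1n\sum_ie_i|\xi_i|\Big|\Big).$$

The coordinates of the summands in the first term are centred and uniformly sub-exponential, so Bernstein's inequality bounds it by $O\{(\log p/n)^{1/2}\}$. For the second term, use the Cauchy–Schwarz inequality and $EM_n^2=O\{\log(np)\}$. Thus $\Omega_n=O_p[\{\log(np)/n\}^{1/2}]$, and $k\Omega_n=o_p(\lambda_n)$.

The derivatives of $z\dot h_k(z)$ and $\dot h_k(z)$ have total variations $2k+1$ and $2k$. There are therefore signed measures $\nu_1$ and $\nu_2$ on $[0,1]$, each of total variation at most $3k$, such that

$$z\dot h_k(z)=-z+\int(z-s)^+d\nu_1(s),\qquad\dot h_k(z)=-1+\int(z-s)^+d\nu_2(s).$$

Let $\tilde R(\beta)=P_n\{Wh_k(TX'\beta)\}$. Using these representations, $z=z^+-(-z)^+$, and rescaling by $\|\beta\|_1$, we obtain for all $\beta$

$$|\beta'(\nabla\tilde R-\nabla R)(\beta)|\le(3k+2)\Omega_n\|\beta\|_1,$$

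$$|\beta^{\dagger\prime}(\nabla\tilde R-\nabla R)(\beta)|\le|(P_n-P)(WTZ)|+3k\Omega_n\|\beta\|_1.$$

Let $\hat R$ be the unpenalised target in (6). Since $|\dot h_k|\le1$, replacing $\tilde R$ by $\hat R$ adds at most $O_p(n^{-1/2})\|\beta\|_1\max_jP_n|X_{(j)}|$ to the first bound and $O_p(n^{-1/2})P_n|Z|$ to the second. Here $X_{(j)}$ is the $j$th component of $X$, and the maximum is $O_p(1)$ because $\log p=o(n)$. Hence, uniformly in $\beta$,

$$\begin{aligned}|\beta'(\nabla\hat R-\nabla R)(\beta)|&\le o_p(\lambda_n)\|\beta\|_1,\\|\beta^{\dagger\prime}(\nabla\hat R-\nabla R)(\beta)|&\le o_p(\lambda_n)(1+\|\beta\|_1).\end{aligned}\tag{A10}$$

The optimality conditions for (6) give

$$\hat\beta_k'\nabla\hat R(\hat\beta_k)=-\lambda_n\|\hat\beta_k\|_1,\qquad|\beta^{\dagger\prime}\nabla\hat R(\hat\beta_k)|\le\lambda_n\|\beta^\dagger\|_1=o(\delta).$$

Put $g(z)=z\dot h_k(z)$. Since $g(z)+g(-z)\ge0$ and $g\ge-1$, every $\beta$ satisfies

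$$\beta'\nabla R(\beta)=E[b(X)\{g(X'\beta)+g(-X'\beta)\}+\delta|\tau(Z)|g(D^*X'\beta)]\ge-\delta.$$

By the first line of (A10), with probability tending to one,

$$-\delta\le\hat\beta_k'\nabla R(\hat\beta_k)\le-\lambda_n\|\hat\beta_k\|_1/2.$$

In particular, $\lambda_n\|\hat\beta_k\|_1\le2\delta$. The second line of (A10) now gives $\beta^{\dagger\prime}\nabla R(\hat\beta_k)=o_p(\delta)$. Thus, for some deterministic $\eta_n\to0$, all solutions of (6) are $\eta_n$-stationary with probability tending to one.

The lower bounds in Theorems 3.2 and 3.3(b) were proved for arbitrary sequences of such points. They involve $X$ only through the law of $\rho$, which for normal covariates does not depend on $p$ or $\Sigma$. Every subsequence has a further subsequence on which $k$ is constant or tends to infinity, so the result follows. ∎

### Proof of Corollary 3.2

By (7), $n^{1/2}\delta\to\infty$, so $k\ge\log n\ge2L$ eventually. Theorem 3.3(c) gives $\alpha_k(\delta)\sim\alpha^\circ(\delta)$. Apply Theorem 3.4 and Proposition 2.1. ∎

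### Proof of Proposition 4.1

Let $\Psi(\alpha)$ be the left side of (8) minus the right side. Equivalently,

$$\Psi(\alpha)=\int_0^\pi[1+(\kappa-1)I\{\omega<\alpha\}]\sin^k\omega\,\sin(\alpha-\omega)\,d\omega.$$

From (8), $\Psi$ is continuous and strictly increasing on $[0,\pi/2]$, with $\Psi(0)<0<\Psi(\pi/2)$. Hence it has a unique root $\alpha_*$.

At any minimiser, $b_0G(rS)\le w\le(\kappa b_0+\delta)G(rS)$. The first equation in (A2) shows that $r\to0$ as $\delta\to0$, uniformly in $b$. Eliminating the right sides of (A2) gives $E\{w\rho\sin(\alpha-\omega)\}=0$. Use the upper bound on $w$ for $\omega<\alpha$ and the lower bound for $\omega>\alpha$. Dividing by $r^k$ and using $\Lambda(s)\sim A_2s^k$, we obtain $\Psi(\alpha)\ge-o(1)$. Thus $\liminf\alpha\ge\alpha_*$.

Conversely, fix $u$ and $v$ corresponding to $\alpha_*$, and let $b=b_0[1+(\kappa-1)I\{\omega<\alpha_*\}]$. By dominated convergence, for each $\beta$,

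$$\delta^{-1-1/k}\{R(\delta^{1/k}\beta)-R(0)\}\to\frac{g_0}{k+1}E\{b(X)|X'\beta|^{k+1}\}-\gamma\beta'\beta^\dagger.$$

The limit is strictly convex and coercive. Its gradient at $ru$ is $g_0r^kE(bS^kDX)-\gamma\beta^\dagger$.

The vector $E(bS^kDX)$ lies in the span of $u$ and $v$. It is orthogonal to $v\sin\alpha_*-u\cos\alpha_*$ because $\Psi(\alpha_*)=0$, and it has positive inner product with $u$. It is therefore a positive multiple of $\beta^\dagger$, and the unique minimiser of the limit is a positive multiple of $u$.

Finite convex functions that converge pointwise converge uniformly on compact sets. Hence all minimisers of $R$, multiplied by $\delta^{-1/k}$, converge to this point, and $\alpha(\beta)\to\alpha_*$. ∎
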